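# An elementary proof of the limit theorem for the smoothed maximum rank correlation estimator, with its exact bias condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang and Sun (2020) estimate a monotone individualized treatment rule by maximizing a smoothed rank correlation, and their main theorem asserts that the estimator is asymptotically normal. Existing arguments rest on entropy bounds for degenerate U-processes. We give a self-contained proof in which this theory is replaced by a pairing of hyperplanes and an induction on the number of pairs. The published statement needs two corrections. Its limiting Hessian can be negative definite only orthogonally to the true parameter, and its smoothing bias need not be negligible. Under a subset of the original conditions, with the first correction, we prove a linear expansion for every bandwidth sequence tending to zero. The centered normal limit holds if and only if the bias is $o(n^{-1/2})$. We give a sufficient condition for this, and a model in which it fails at the recommended bandwidth.

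*Keywords:* Generalized regression; Individualized treatment rule; Maximal inequality; Rank correlation; Smoothing bias

## 1. Introduction

Rank correlation methods estimate a regression index without specifying the link function or the error distribution. Their objective functions are sums over pairs of observations, and are neither concave nor uniformly smooth. Han (1987) introduced the maximum rank correlation estimator and proved its consistency. Sherman (1993) obtained its limiting distribution. Song et al. (2007) and Lin and Peng (2013) studied smoothed versions. Zhang et al. (2013) wrote a smoothed criterion as an average of unsmoothed ones and deduced its limit theory from Sherman's expansion. Fan et al. (2020) allowed the dimension to grow. Zhang et al. (2020) applied the smoothed maximum rank correlation (SMRC) estimator to treatment regimes, and their main result, Theorem 2, states its asymptotic normality.

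The proofs of such results known to us follow Sherman (1993), and their hard step is a uniform $o_p(n^{-1})$ bound on a degenerate U-process. Zhang et al. (2020) obtain it by citation. Written out, it requires polynomial covering numbers for the class of kernels, symmetrization, chaining for a Rademacher chaos, and uniform control of the squared kernels (Nolan and Pollard, 1987; Sherman, 1994; Fan et al., 2020). Identification and the rate of convergence are further steps.

In this article, we give a direct argument. First, we prove the maximal inequality by induction on the number of pairs, combining the median pairing of Megiddo (1984) with a moment recursion of the kind Móricz (1976) used for partial sums. Symmetrization and a moment bound for random signs are retained, but VC theory, covering numbers and entropy integrals are not needed. Second, we localize by deleting the pairs whose order cannot change. Third, identification follows from local curvature and the convexity of a hemisphere. The only probabilistic limit theorems used are the law of large numbers and Lyapunov's central limit theorem. No moment condition is placed on the covariates.

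The theorem cannot be kept word for word. Its printed hypotheses are contradictory, so its literal form is true but empty. Once they are made consistent, the conclusion can fail because of smoothing bias. Under the consistent hypotheses, Theorem 1 below proves the conclusion in exactly the cases in which it is true.

Sections 2 and 3 recall the model and the estimator. Section 4 states the theorem, Section 5 examines the bias condition, and Section 6 concludes. All longer proofs are in the Appendix.

## 2. Monotone individualized treatment rule

Let $Z_i=(X_i,A_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,A,Y)$, with law $P$ and empirical measure $\mathbb P_n$. Here $X\in\mathbb R^p$ is a covariate vector, $A\in\{-1,1\}$ is a randomized treatment, and $Y$ is the response. Put $\tilde X=(1,X')'$ and $W=(X',A\tilde X')'$. The model is

$$Y=g\{h(T,\epsilon)\},\qquad T=W'\theta_0,\qquad \theta_0=(\gamma_0',\beta_0')'\in\mathbb R^{2p+1},\tag{2.1}$$

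where $g$ is nondecreasing, $h$ is strictly increasing in each argument, and $\|\gamma_0\|=\|\beta_0\|=1$. The optimal rule assigns treatment according to the sign of $\tilde X'\beta_0$.

Write $W_{ij}=W_i-W_j$ and $T_{ij}=T_i-T_j$, and use lower case letters for the values at a point $z$. With $\operatorname{sgn}0=0$, define

$$\psi(t_1,t_2)=E\operatorname{sgn}\big[g\{h(t_1,\epsilon_1)\}-g\{h(t_2,\epsilon_2)\}\big].$$

This function is antisymmetric and nondecreasing in $t_1$. Hence $\psi(t,t)=0$, and $\psi(t_1,t_2)\ge0$ for $t_1>t_2$.

## 3. Estimation procedure

Let $s(v)=1/(1+e^{-v})$ and $s_n(v)=s(v/\sigma_n)$, where $0<\sigma_n\to0$. Given a parameter space $\Theta$, the SMRC estimator $\hat\theta$ is a measurable maximizer of

$$S_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)\,s_n(W_{ij}'\theta)\tag{3.1}$$

over $\Theta_1=\{(\gamma',\beta')'\in\Theta:\|\gamma\|=\|\beta\|=1\}$. This is the normalization of Zhang et al. (2020), who recommend $\sigma_n=cn^{-1/2}$. We write $Q_n(\theta)=ES_n(\theta)$.

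## 4. Asymptotic properties

Let $\nabla_1$ and $\nabla_2$ denote the gradient and Hessian in $\theta$, and set

$$\begin{aligned}\tau_n(z,\theta)&=E[I(y>Y)s_n\{(w-W)'\theta\}]+E[I(Y>y)s_n\{(W-w)'\theta\}]\\&=P(Y>y)+E[\operatorname{sgn}(y-Y)\,s_n\{(w-W)'\theta\}].\end{aligned}\tag{4.1}$$

Thus $P\tau_n=2Q_n$. Abbreviate $\dot\tau_n=\nabla_1\tau_n(\cdot,\theta_0)$ and $\ddot\tau_n=\nabla_2\tau_n(\cdot,\theta_0)$. We use the following conditions.

(C.1) The set $\Theta\subset\mathbb R^{2p+1}$ is compact and has $\theta_0$ in its interior.

(C.2) The error $\epsilon$ is independent of $(X,A)$.

(C.3) (i) On a ball about $\theta_0$, each $\tau_n(z,\cdot)$ is twice differentiable and
$$\|\nabla_2\tau_n(z,\theta_1)-\nabla_2\tau_n(z,\theta_2)\|\le M(z)\|\theta_1-\theta_2\|,$$
where $PM<\infty$ and neither the ball nor $M$ depends on $n$.

(ii) The limits $2V=\lim P\ddot\tau_n$ and $H=\lim P\dot\tau_n\dot\tau_n'$ exist, and $V$ is negative definite on $\theta_0^\perp$.

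In a randomized trial, each of these is contained in the corresponding condition of Zhang et al. (2020). We do not need their support and density conditions on $X$, or their (C.3)(iii)–(iv).

They require $V$ to be negative definite on all of $\mathbb R^{2p+1}$. No model satisfies this. Indeed, $v^2s''(v)$ is bounded and vanishes at $0$ and $\pm\infty$, so (4.1) and bounded convergence give

$$2\theta_0'V\theta_0=\lim_{n\to\infty}E\big[\operatorname{sgn}(Y_1-Y_2)(T_{12}/\sigma_n)^2s''(T_{12}/\sigma_n)\big]=0.$$

Condition (C.3)(ii) removes only this direction. The inverse of $V$ must then be taken on the tangent space of $\Theta_1$. Let the columns of $B$ be an orthonormal basis of that space, $\gamma_0^\perp\times\beta_0^\perp\subset\theta_0^\perp$, and define

$$V^-=B(B'VB)^{-1}B',\qquad b_n=\tfrac12P\dot\tau_n.$$

**Theorem 1.** *Assume model (2.1) and (C.1)–(C.3), with any bandwidths $\sigma_n\to0$. Then $b_n\to0$ and*

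$$\hat\theta-\theta_0=-V^-\{b_n+(\mathbb P_n-P)\dot\tau_n\}+o_p\big(n^{-1/2}+\|B'b_n\|\big).\tag{4.2}$$

*Moreover,*

$$n^{1/2}(\hat\theta-\theta_0)\xrightarrow{\mathcal D}N(0,V^-HV^-)\tag{4.3}$$

*holds if and only if*

$$n^{1/2}B'b_n\to0.\tag{4.4}$$

Statement (4.3) is the conclusion of Theorem 2 of Zhang et al. (2020), with $V^-$ in place of the nonexistent $V^{-1}$. Their argument takes $b_n=0$ just after their (A.5), a special case of (4.4). However, $\theta_0$ maximizes the unsmoothed population criterion and need not maximize $Q_n$.

## 5. Examples

The two results of this section are not used in proving Theorem 1. The first verifies (4.4) in regular models.

**Proposition 1.** *Assume model (2.1), (C.2) and $E\|X\|<\infty$. Suppose that $T$ has a density $f$, and that*
$$|\psi(t_1,t_2)|\le\lambda(t_1)\lambda(t_2)|t_1-t_2|$$
*for a function $\lambda\geq0$ such that $f_0=\lambda f$ and $f_1=\lambda f\,E(W\mid T=\cdot)$ are square integrable. Then $b_n=o(\sigma_n)$. In particular, (4.4) holds when $\sigma_n=O(n^{-1/2})$.*

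With $\lambda(t)=2(1+t^2)$, this covers the uncontaminated simulation Models I and II of Zhang et al. (2020). The second result shows that the hypotheses of Theorem 1 can be met, and that (4.4) cannot be omitted.

**Proposition 2.** *Let $p=1$, $\theta_0=(1,4/5,3/5)'$ and $\sigma_n=cn^{-1/2}$, and let $\Theta$ be a sufficiently small closed ball about $\theta_0$. Set*
$$X=\Lambda+e^{-\Lambda}U,\qquad Y=e^T+\epsilon,$$
*where $A,\Lambda,U,\epsilon$ are independent, $A$ is uniform on $\{-1,1\}$, and $U,\epsilon$ are standard normal.*

*(a) If $\Lambda=10$, then (C.1)–(C.3) and (4.3) hold.*

*(b) If $P(\Lambda=\nu)\propto e^{-\nu/10}$ for $\nu\in\{10,10^2,\dots\}$, then (C.1)–(C.3) hold and (4.3) fails.*

The conditions we dropped do not exclude case (b). There $X$ has an everywhere positive density, the derivatives of $\tau_n$ have the required moments, and $P\ddot\tau_n$ is negative definite on $\theta_0^\perp$ for large $n$.

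## 6. Concluding remarks

The uniform bounds in our proof use one feature of the criterion: the fitted order of two observations is determined by an affine function of $\theta$. The maximal inequality in Lemma 2 also follows from the classical entropy bounds, and our contribution is the shorter route to it and from it to the theorem. Its constant grows very quickly with $p$, so the argument does not replace that of Fan et al. (2020) in increasing dimension.

## Appendix

Lemma 1 is the geometric step in the multidimensional search of Megiddo (1984). Signs take values in $\{-1,0,1\}$.

**Lemma 1.** *For each $k$ there are an integer $J$ and $\eta\in(0,1)$ with the following property. Given $m$ affine functions on $\mathbb R^k$, one can cover $\mathbb R^k$ by at most $J$ sets, on each of which at least $\eta m$ of the functions have constant sign.*

**Proof.** We may discard constant functions and multiply the others by nonzero numbers. For $k=1$, split the line into a median of the roots and the two open half-lines. This gives $(J,\eta)=(3,1/2)$.

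Suppose that $(J,\eta)$ works in dimension $k-1$. After a generic choice of coordinates and rescaling, each function has the form $\ell(x)=x_1+c_\ell x_2+\cdots$. A shear of $x_1$ by a multiple of $x_2$ makes $0$ a median of the $c_\ell$. Pair the $j$th smallest coefficient with the $j$th largest, pairing the middle one with itself if $m$ is odd. In each pair $(\ell,\ell^*)$, the difference $\ell-\ell^*$ does not involve $x_1$, and some convex combination $\bar\ell$ does not involve $x_2$.

Apply the induction hypothesis to the differences. On each resulting set, apply it again to the $\bar\ell$ of those pairs whose difference has constant sign there. We obtain at most $J^2$ sets, on each of which both signs are constant for at least $\eta^2m/2$ pairs.

For such a pair, the same member is the larger throughout the set. If $\bar\ell>0$, the larger member is positive. If $\bar\ell<0$, the smaller is negative. If $\bar\ell=0$, both are fixed multiples of $\ell-\ell^*$. Hence $(J^2,\eta^2/2)$ works in dimension $k$. □

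**Lemma 2.** *Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{-1,1\}$. Let $F$ be a set of $m$ ordered pairs $(i,j)$ with $i\neq j$, and let $\ell_{ij}$ be affine functions on $\mathbb R^k$. For a constant $K$ depending only on $k$,*

$$E\sup_x\Big|\sum_{(i,j)\in F}\xi_i\xi_jI\{\ell_{ij}(x)>0\}\Big|\le K\sqrt m.$$

**Proof.** We first check a weak form of the inequality of Bonami (1970). For even $q$,

$$\Big\|\sum_{(i,j)\in F}\xi_i\xi_j\Big\|_{L^q}\le2q\sqrt m.\tag{A.1}$$

Regard $F$ as an undirected multigraph. Its adjacency matrix $\Gamma$ is symmetric with $\operatorname{tr}\Gamma^2\le4m$, so there are $\operatorname{tr}\Gamma^l\le(4m)^{l/2}$ closed walks of length $l\ge2$. The $q$th moment counts the $q$-tuples of edges in which every vertex has even degree. Each such tuple splits into closed walks of length at least two, whose positions in the tuple are the cycles of a permutation of $\{1,\dots,q\}$. The moment is therefore at most $q!(4m)^{q/2}$, which proves (A.1).

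Take $J,\eta$ from Lemma 1. Choose an even $q$ so large that $\omega=J^{1/q}\sqrt{1-\eta}<1$, and put $K=2qJ^{1/q}/(1-\omega)$. We bound the $L^q$ norm of the supremum by $K\sqrt m$, by induction on $m$. The case $m=0$ is trivial.

On each set from Lemma 1, the terms of constant sign form a fixed sum to which (A.1) applies. At most $(1-\eta)m$ terms remain, and the induction hypothesis applies to them. The $L^q$ norm of a maximum of $J$ variables is at most $J^{1/q}$ times the largest of their norms. So the norm of the supremum is at most

$$J^{1/q}\big\{2q\sqrt m+K\sqrt{(1-\eta)m}\big\}=K\sqrt m.\qquad\square$$

For a bounded kernel $f$, let

$$\mathbb U_nf=\frac1{n(n-1)}\sum_{i\ne j}\{(\delta_{Z_i}-P)\otimes(\delta_{Z_j}-P)\}f,$$

and let $R_n(\theta)$ be its value at the kernel of (3.1). Expanding the product gives the decomposition of Hoeffding (1948),

$$S_n(\theta)=Q_n(\theta)+(\mathbb P_n-P)\tau_n(\cdot,\theta)+R_n(\theta).\tag{A.2}$$

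All terms are continuous in $\theta$, so the suprema below may be taken over a countable dense set containing $\theta_0$.

**Lemma 3.** *(a) $E\sup_\theta|S_n(\theta)-Q_n(\theta)|=O(n^{-1/2})$.*

*(b) Suppose that*
$$P(T_1=T_2,\ W_1\ne W_2,\ Y_1\ne Y_2)=0.\tag{A.3}$$
*Then $E\sup_{\|\theta-\theta_0\|\le\rho_n}|R_n(\theta)-R_n(\theta_0)|=o(n^{-1})$ whenever $\rho_n\to0$.*

**Proof.** For $v\in\mathbb R$ and a measurable set $G$ of pairs, put $f^{G,v}_\theta(z_1,z_2)=I_G(z_1,z_2)I(w_{12}'\theta>v)$. We use the usual symmetrization. Let $(Z_i^*)$ be an independent copy of the sample, and let $\Delta_i=\delta_{Z_i}-\delta_{Z_i^*}$. Then

$$n(n-1)\,\mathbb U_nf=E\Big\{\sum_{i\ne j}(\Delta_i\otimes\Delta_j)f\ \Big|\ Z_1,\dots,Z_n\Big\},$$

and $(\Delta_i)$ has the same law as $(\xi_i\Delta_i)$. Insert these signs and expand $\Delta_i\otimes\Delta_j$. Given both samples, we get four sums of the form in Lemma 2. In each, the number of pairs has expectation $n(n-1)P^{\otimes2}(G)$. By Jensen's inequality,

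$$E\sup_\theta|\mathbb U_nf_\theta^{G,v}|\le4K\Big\{\frac{P^{\otimes2}(G)}{n(n-1)}\Big\}^{1/2}.\tag{A.4}$$

The same argument with one index, using the pairs $(i,n+1)$ in Lemma 2, gives $E\sup_\theta|(\mathbb P_n-P)f^{G,v}_\theta(\cdot,z)|\le2Kn^{-1/2}$ for each $z$. This also holds with the two arguments exchanged.

Let $L$ have distribution function $s$, and let $G_0=\{y_1>y_2\}$. The kernel of (3.1) is the average $E_Lf_\theta^{G_0,\sigma_nL}$. Averaging the preceding bounds over $L$ and $z$, and using (A.2), proves (a).

For $\|\theta-\theta_0\|\le\rho_n$, the difference $f_\theta^{G_0,\sigma_nL}-f_{\theta_0}^{G_0,\sigma_nL}$ is unchanged when $G_0$ is replaced by

$$G_{n,L}=\big\{y_1>y_2,\ w_1\ne w_2,\ |w_{12}'\theta_0|\le\rho_n\|w_{12}\|+\sigma_n|L|\big\}.$$

By (A.3), $P^{\otimes2}(G_{n,L})\to0$ for each value of $L$. Now (A.4) and bounded convergence give (b). □

**Proof of Theorem 1.** By (C.3)(i), there is $r>0$ such that

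$$\big|\tau_n(z,\theta_0+u)-\tau_n(z,\theta_0)-u'\dot\tau_n(z)-\tfrac12u'\ddot\tau_n(z)u\big|\le M(z)\|u\|^3,\qquad\|u\|\le r.\tag{A.5}$$

Enlarge $M$ so that $M\ge r^{-3}$. Since $0\le\tau_n\le1$, applying (A.5) at $\pm u$ with $\|u\|=M^{-1/3}$ gives the Landau–Kolmogorov type bounds

$$\|\dot\tau_n\|\le2M^{1/3},\qquad\|\ddot\tau_n\|\le4M^{2/3}.\tag{A.6}$$

Integrating (A.5) gives, uniformly in $n$,

$$Q_n(\theta_0+u)-Q_n(\theta_0)=b_n'u+\tfrac14u'(P\ddot\tau_n)u+O(\|u\|^3).\tag{A.7}$$

*Step 1: consistency.* Define a finite measure carried by $\{w:w'\theta_0>0\}$ by

$$\mu(\cdot)=E\big[\psi(T_1,T_2)\,I(T_{12}>0,\ W_{12}\in\cdot)\big].$$

By (C.2), $E\{\operatorname{sgn}(Y_1-Y_2)\mid W_1,W_2\}=\psi(T_1,T_2)$. Integrate (4.1), exchange the two observations on $\{T_{12}<0\}$, and use $s(v)=1-s(-v)$. This yields

$$Q_n(\theta)=\text{constant}-D_n(\theta),\qquad D_n(\theta)=\int s_n(-w'\theta)\,\mu(dw)\ge0.$$

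Clearly $D_n(\theta)\to D(\theta)=\mu(w'\theta<0)+\frac12\mu(w'\theta=0)$, and $D(\theta_0)=0$. The left side of (A.7) is thus at most $D_n(\theta_0)=o(1)$. Taking $u$ of length $\rho$ in the direction of $b_n$ shows that $\limsup\|b_n\|=O(\rho)$. Hence $b_n\to0$, and

$$D(\theta_0+u)=-\tfrac12u'Vu+O(\|u\|^3).\tag{A.8}$$

The set $\Theta_1$ lies on the sphere of radius $\sqrt2$. Fix a small $\rho>0$, and let $\theta\in\Theta_1$ satisfy $\|\theta-\theta_0\|\ge\rho$. On a shortest arc of the sphere from $\theta_0$ to $\theta$, take $\theta^*$ with $\|\theta^*-\theta_0\|=\rho$. Since $(\theta^*-\theta_0)'\theta_0=-\rho^2/2$, (A.8) and (C.3)(ii) give $D(\theta^*)\ge c_0\rho^2$, with $c_0>0$ independent of $\theta$. An open hemisphere containing $\theta_0$ and $\theta$ contains $\theta^*$. Therefore, for every $n$,

$$2D_n(\theta)\ge\mu(w'\theta\le0)\ge\mu(w'\theta^*\le0)\ge c_0\rho^2.$$

But $D_n(\hat\theta)\le D_n(\theta_0)+2\sup|S_n-Q_n|=o_p(1)$ by Lemma 3(a). So $\hat\theta\to\theta_0$ in probability.

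*Step 2: ties.* We verify (A.3), which is immediate if $T$ has no atoms. Let $t$ be an atom, and write $E_t$ for expectation given $T=t$. Under this conditioning $Y$ and $W$ are independent. Fix $u$, and fix $z$ with $w'\theta_0=t$. By (A.5) and (A.6), $\tau_n(z,\theta_0+\sigma_nu)-\tau_n(z,\theta_0)\to0$. Computing this limit from (4.1) gives

$$E_t\{\operatorname{sgn}(y-Y)\}\cdot E_t\big\{s(w'u-W'u)-\tfrac12\big\}=0.$$

By independence, one of the two factors vanishes for almost every such $z$.

Both factors have the form $E\{\phi(\zeta_1-\zeta_2)\mid\zeta_1\}$, where $\zeta_1,\zeta_2$ are i.i.d. and $\phi$ is bounded, odd and positive on $(0,\infty)$. If this vanishes almost surely, then $E[\phi(\zeta_1-\zeta_2)\{s(\zeta_1)-s(\zeta_2)\}]=0$, which forces $\zeta_1=\zeta_2$ almost surely. Thus, given $T=t$, either $Y$ is constant or $W'u$ is constant for every $u$. This proves (A.3).

*Step 3: the expansion.* By (A.6), $\dot\tau_n$ has bounded third moments. Since $P\dot\tau_n\to0$, Lyapunov's theorem gives

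$$n^{1/2}(\mathbb P_n-P)\dot\tau_n\xrightarrow{\mathcal D}N(0,H).\tag{A.9}$$

The $\ddot\tau_n$ have a common integrable bound, so $(\mathbb P_n-P)\ddot\tau_n=o_p(1)$ by truncation and Chebyshev's inequality. Put $a_n=b_n+(\mathbb P_n-P)\dot\tau_n=o_p(1)$. For any random $u=o_p(1)$, (A.2), (A.5) and Lemma 3(b) now give

$$S_n(\theta_0+u)-S_n(\theta_0)=a_n'u+\tfrac12u'Vu+o_p(\|u\|^2+n^{-1}).$$

Near $\theta_0$, the set $\Theta_1$ has the chart $\vartheta=B'(\theta-\theta_0)$, with inverse $\theta(\vartheta)=\theta_0+B\vartheta+O(\|\vartheta\|^2)$. Because $a_n=o_p(1)$, the quadratic term of the chart is absorbed in the remainder above. Let $\hat\vartheta=B'(\hat\theta-\theta_0)$ and $\vartheta^*=-(B'VB)^{-1}B'a_n$, which are both $o_p(1)$. Completing the square, we have, with probability tending to one,

$$0\le S_n(\hat\theta)-S_n\{\theta(\vartheta^*)\}=\tfrac12(\hat\vartheta-\vartheta^*)'B'VB(\hat\vartheta-\vartheta^*)+o_p\big(\|\hat\vartheta-\vartheta^*\|^2+\|\vartheta^*\|^2+n^{-1}\big).$$

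This is the standard comparison of Pollard (1984) and Sherman (1993), used here without a preliminary rate. As $B'VB$ is negative definite, $\hat\vartheta-\vartheta^*=o_p(\|\vartheta^*\|+n^{-1/2})$. This proves (4.2).

Under (4.4), the limit (4.3) follows from (4.2) and (A.9). If (4.4) fails, then along a subsequence $n^{1/2}B'b_n$ either has a nonzero limit or diverges in norm. By (4.2), $n^{1/2}(\hat\theta-\theta_0)$ then either has a normal limit with nonzero mean or is not tight. In both cases (4.3) fails. □

**Proof of Proposition 1.** Differentiating (4.1) under the expectation gives

$$b_n=\tfrac12E\{\psi(T_1,T_2)\,s_n'(T_{12})\,W_{12}\}.\tag{A.10}$$

Let $\Omega(v)=\int\|f_1(t+v)f_0(t)-f_0(t+v)f_1(t)\|\,dt$. Conditioning on $T_1,T_2$, we obtain

$$2\|b_n\|\le\int|v|\,s_n'(v)\,\Omega(v)\,dv=\sigma_nE\{|L|\,\Omega(\sigma_nL)\}.$$

The function $\Omega$ is bounded by the Cauchy–Schwarz inequality. It tends to $0$ as $v\to0$ because translation is continuous in $L^2$. Dominated convergence gives $b_n=o(\sigma_n)$. □

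**Proof of Proposition 2.** Conditions (C.1) and (C.2) are clear. Write $\theta=(\gamma,\alpha,\kappa)'$, so that $W'\theta=(\gamma+A\kappa)X+A\alpha$. At $\theta_0$ the slopes in the two arms are $8/5$ and $2/5$. Below, $\nu$ ranges over the support of $\Lambda$, $d(x)$ is the distance from $x$ to that support, $\Phi$ is the standard normal distribution function, and $C$ is a constant that may change.

*Smoothness.* Split the expectation in (4.1) according to whether $A=a$ or $A=-a$. In the first part, the argument of $s$ is $(\gamma+a\kappa)(x-X)/\sigma_n$. For $j\ge1$, the function $v^js^{(j)}(v)$ is bounded and vanishes at infinity. So the $\theta$-derivatives of this part of orders one to three are uniformly bounded on $\Theta$ and tend to zero.

The second part equals $\frac12E_L\Psi(\zeta)$, evaluated at $v=\sigma_nL$, where

$$\zeta=\frac{(\gamma+a\kappa)x+2a\alpha-v}{\gamma-a\kappa},\qquad\Psi(\zeta)=\int_{-\infty}^\zeta\big\{2\Phi\big(y-e^{(1-3a/5)t-4a/5}\big)-1\big\}f_X(t)\,dt.$$

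The factor in braces and its first two derivatives are $O(e^{4|t|})$, uniformly in $y$. The density $f_X$ of $X$ and its first two derivatives are bounded by $C\sum_\nu e^{3\nu-(t-\nu)^2}$. The derivatives of $\zeta$ in $(\theta,v)$ are $O(1+|x|+|\zeta|)$. The ratio of the slopes is close to $4$ or $1/4$, and every $\nu$ is a power of ten, so

$$|\zeta-\nu|\ge\nu/2-C\{1+d(x)+|v|\}.$$

Hence all derivatives of $\Psi(\zeta)$ in $(\theta,v)$ of orders one to three are bounded by

$$C(1+|x|)^3\sum_\nu e^{8\nu-18|\zeta-\nu|}\le C(1+|x|)^3e^{Cd(x)+C|v|}.\tag{A.11}$$

Here $d(X)\le|U|$, $X$ has all moments, and $Ee^{C\sigma_n|L|}$ is bounded for large $n$. This proves (C.3)(i) for large $n$. The finitely many other $n$ are covered by the bound $C\sigma_n^{-3}E\|w-W\|^3$ on the third derivatives. By dominated convergence, $\dot\tau_n$ and $\ddot\tau_n$ converge pointwise, and (A.6) shows that $V$ and $H$ exist.

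*Definiteness.* For pairs from different arms, $W_{12}$ lies in one of the two planes on which the second coordinate is $\pm2$. On bounded parts of these planes, $\mu$ has density at least a positive multiple of $\max(w'\theta_0,0)$. The planes meet $\theta_0^\perp$ in two lines that are negatives of each other and span $\theta_0^\perp$. For nonzero $u\perp\theta_0$, some point of these lines therefore has $w'u<0$. Integrating near that point gives $\liminf_{t\downarrow0}t^{-2}D(\theta_0+tu)>0$. The derivation of (A.8) did not use definiteness, so $u'Vu<0$.

Thus (C.3) holds in both cases. Part (a) follows from Theorem 1 and Proposition 1 with $\lambda(t)=1+e^t$.

*Bias in case (b).* The unsmoothed population criterion restricted to pairs from different arms is maximized at $\theta_0$, as in Step 1, so its gradient there is zero. By (A.11) and the mean value theorem in $v$, these pairs contribute $O(\sigma_n)$ to $b_n$. For the tangent vector $u_0=(0,-3,4)'$, formula (A.10) gives

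$$u_0'b_n=\tfrac5{16}(I_1-4I_{-1})+O(\sigma_n),\qquad I_a=E\{\psi(T_1,T_2)\,T_{12}\,s_n'(T_{12})\mid A_1=A_2=a\}.$$

The integrand is nonnegative, and $\psi(t_1,t_2)=2\Phi\{(e^{t_1}-e^{t_2})/\sqrt2\}-1$.

Take $n=\lceil e^{2\nu}\rceil$ with $\nu\to\infty$, so that $\sigma_n\sim ce^{-\nu}$. The event

$$\{\Lambda_1=\Lambda_2=\nu,\ |U_1|\le2,\ |U_2|\le2,\ U_1-U_2\ge1\}$$

has probability of order $e^{-\nu/5}$. On this event, in arm $1$, the ratio $T_{12}/\sigma_n$ stays in a compact subset of $(0,\infty)$ and $e^{T_1}-e^{T_2}\to\infty$ uniformly. Hence $I_1\ge e^{-\nu/5}/C$.

In arm $-1$, use $|\psi|\le|T_{12}|(e^{T_1}+e^{T_2})$ when $\Lambda_1,\Lambda_2\le\nu$, and $|\psi|\le1$ otherwise. This gives

$$I_{-1}\le C\sigma_ne^{2\nu/5}+CP(\Lambda>\nu)=O(e^{-3\nu/5}).$$

Therefore $n^{1/2}u_0'b_n\to\infty$ along this subsequence, and (4.3) fails by Theorem 1. □
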